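# WHEN IS THE ALLOCATION GAP NECESSARY? MINIMAX REGRET OF BANDITS WITH KNAPSACKS UNDER UNKNOWN TRENDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An advertiser or a seller with a fixed stock must decide today how much to keep for a changing future. In non-stationary Bandits with Knapsacks, bounds against the dynamic optimum therefore carry an allocation gap $\Gamma_b$. This gap can be linear in the horizon $T$ even when the means move along straight lines. We determine when a linear loss is needed.

We assume $m\ge5$ arms and a budget that is a constant fraction $b\le1/2$ of $T$. Each mean follows an unknown path, with known slope bound $V$, from a known convex symmetric class that contains lines and is closed under adding constants and slowing time. For fixed $V>0$, sublinear regret is possible exactly when the beginning of a path determines the rest. For smoothness classes, this is the Denjoy–Carleman condition of quasi-analyticity. One equation gives the minimax regret of every such class, up to logarithms and a resolution factor that is polylogarithmic for polynomial and analytic trends. Lines cost $\widetilde\Theta(\sqrt{mT}+m^{1/4}V^{1/2}T^{3/4})$. Analytic trends cost $Te^{-\Theta(\sqrt{\log T})}$ when the other parameters are fixed. Finally, for polynomial trends of degree at least two, not knowing whether $V$ is $0$ or $1$ has a polynomial price, which we determine up to logarithms.

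## 1 INTRODUCTION

Bandits with Knapsacks (BwK) models learning with resources that run out (Badanidiyuru et al., 2013). When the means move, the best policy also moves its spending. It holds back while budget buys little, and it spends when budget buys more.

Liu et al. (2022) and Anonymous (2026) track the means and spend at an even rate. The second paper does this without being told the variation, and isolates the loss from even spending as a gap $\Gamma_b$. It also gives two worlds that agree for half of the horizon and force every learner to pay $\Gamma_b$ in one of them.

That argument needs a future that the past does not determine. Many changes are of another kind. A demand that rises along a line, or follows a slow season, shows its later values in its earlier ones. Yet $\Gamma_b$ is already linear in $T$ on a line. Knowing the form of the trend does not settle the problem either. The learner must extrapolate from noisy data. It must pay to sample arms that matter only later, and it must keep spending while its forecast is poor.

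*For which kinds of change is a linear loss necessary, and what is the best regret against the dynamic optimum when it is not?*

We make three contributions. They concern the trend classes of Definition 1, a constant budget fraction $b\le1/2$, and $m\ge5$ arms.

**A formula for the minimax regret.** Suppose the class and the slope bound $V$ are known. We give an algorithm, Forecast-Average, and a lower bound. Both are governed by one modulus $\Psi$ of the class. They match up to logarithms and a resolution factor $\kappa$, which is at most polylogarithmic for polynomial and analytic trends. No allocation gap is added.

**The boundary of linear regret.** For fixed $V>0$, regret is $o(T)$ if no nonzero path in the class vanishes on an initial interval. Otherwise it is $\Theta(T)$. So bounds on all derivatives do not help until the class is quasi-analytic. Even on analytic trends, no rate $T^{1-c}$ is possible.

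**The price of not knowing $V$.** Once $\Gamma_b$ is removed, adaptation can be costly. On quadratic trends with fixed $m$, the minimax regret is $\widetilde\Theta(T^{4/5})$. The best regret compatible with $\widetilde O(\sqrt T)$ on stationary instances is $\widetilde\Theta(T^{7/8})$. We give this trade-off for every degree.

## 2 RELATED WORK

Table 1 sorts the closest results by what they are told and what they compete with.

**Table 1:** Closest results under a hard budget.

| Reference | Given in advance | Comparator | Regret |
|---|---|---|---|
| Liu et al. (2022) | variation bounds | dynamic optimum | tracking term + deviation from the time average |
| Anonymous (2026) | nothing | dynamic optimum | tracking term $+\,\Gamma_b$ |
| Lyu & Cheung (2023) | an oracle for total demand | dynamic optimum, one scalar varies | depends on oracle error |
| Braverman et al. (2025; 2026) | a pacing schedule and radius | policies near the schedule | depends on the radius |
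| This paper | a trend class and $V$ | dynamic optimum, all means vary | minimax up to $\kappa$ and logarithms |

**Spending or saving.** Adversarial BwK has linear regret (Immorlica et al., 2019). One response restricts the comparator (Braverman et al., 2025; 2026). Another supplies a spending plan or a sample of the future (Stradi et al., 2025; Balseiro et al., 2023; Feng et al., 2026). We keep the dynamic optimum and use only the learner's own pulls.

**Forecasts.** The closest positive result is Lyu & Cheung (2023). There, one observed demand volume multiplies stationary means, and an oracle predicts its total. They build such an oracle for linearly growing demand. Shen (2022) argues for predicting trends in online linear programming. In our model every reward and consumption has its own trend, and the trend is seen only when its arm is pulled.

**Non-stationarity without budgets.** Unknown variation can be handled at the optimal rate (Wei & Luo, 2021), and smoothness improves tracking (Jia et al., 2023). Neither result needs a long-range forecast. Polynomial costs of adaptation occur in other bandit problems (Hadiji, 2019; Marinov & Zimmert, 2021).

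**Tools we borrow.** Our $\omega$ is the usual modulus of optimal recovery (Donoho, 1994). Stable analytic extrapolation is studied by Demanet & Townsend (2019). The concave objective follows Agrawal & Devanur (2014). Our probes combine elimination over mixtures (Badanidiyuru et al., 2013) with optimal design (Kiefer & Wolfowitz, 1960). The new steps are the averaging of a forecast plan and a lower bound that matches it.

## 3 PROBLEM SETTING

We use the model of Liu et al. (2022). There are $m$ arms, one of them a known null arm, and $d$ resources, each with budget $B=bT$. A pull reveals that arm's reward and consumptions, all in $[0,1]$. Outcomes are independent across rounds, and their laws are fixed in advance. The first pull that takes a resource above $B$ earns nothing and ends play. Regret is measured against $\mathrm{OPT}$, the expected reward of the best policy that knows all the laws.

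Throughout, $b\in(0,1/2]$, $m\ge5$, $T\ge2m$, and $\ell=\log(5mdT^2)$.

The matrix $A_t\in[0,1]^{(d+1)\times m}$ holds the means of round $t$, with rewards in row $0$. A *plan* is a sequence of mixtures $y_t$ in the simplex $\Delta_m$. Let $\mathrm{LP}(B)$ be the largest value of $\sum_t(A_ty_t)_0$ subject to $\sum_t(A_ty_t)_j\le B$ for all $j\ge1$. Mixing with the null arm gives $\mathrm{LP}(B+x)\le\mathrm{LP}(B)+xT/B$. Any policy consumes at most $B+1$, so
$$\mathrm{OPT}\le \mathrm{LP}(B+1)\le\mathrm{LP}(B)+1/b .$$
The gap $\Gamma_b$ is $\mathrm{LP}(B)$ minus the sum of the $T$ one-round programs with budget $b$.

**Definition 1.** A *trend class* is a closed, convex, symmetric set $\mathcal F\subset C[0,1]$ of 1-Lipschitz functions with two properties. It contains $s\mapsto s$. If it contains $h$, it contains $s\mapsto c+h(\theta s)$ for all $c\in\mathbb R$ and $\theta\in[0,1]$.

For $V\in(0,1]$, let $\mathcal E(V)$ be the environments with $(A_t)_{j,i}=f_{i,j}(t/T)$, where each $f_{i,j}\in V\mathcal F$ takes values in $[0,1]$. Their reward and consumption variations are at most $V$. Let $\mathcal E(0)$ be the stationary environments. Write $\mathrm{Reg}^*(V)$ for the minimax expected regret over $\mathcal E(V)$.

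**Example 1 (A line).** One arm has unit consumption and mean reward $1/4+Vt/(2T)$. The optimum waits for the last $B$ rounds, and $\Gamma_b=Vb(1-b)T/4+O(1)$. This environment lies in $\mathcal E(V)$ for every trend class.

Write $\|h\|_\tau=\max_{[0,\tau]}|h|$ and $\|h\|=\max_{[0,1]}|h|$. Define
$$\omega(\tau,\epsilon)=\sup\{h(1):h\in\mathcal F,\ \|h\|_\tau\le\epsilon\},\qquad
\Psi(\epsilon)=\sup_{0<\tau\le1}\min\Big\{\tau\sqrt{\omega(\tau,\epsilon)},\ \omega(\tau,\epsilon)\Big\}.$$
So $\omega$ is the forecast error left after the first $\tau T$ rounds have been seen to accuracy $\epsilon$. It decreases in $\tau$ and increases in $\epsilon$. Definition 1 gives, for $c\ge1$,
$$\epsilon\le\omega(\tau,\epsilon)\le\epsilon+1-\tau,\qquad \omega(\tau,c\epsilon)\le c\,\omega(\tau,\epsilon),\qquad \|h\|_\tau\le\epsilon\ \Rightarrow\ \|h\|\le\omega(\tau,\epsilon). \tag{1}$$
By Arzelà–Ascoli, the supremum defining $\omega$ is attained. On $(0,1]$, the function $\Psi$ is therefore nondecreasing and continuous, and for every $\tau$,
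$$\epsilon\le\Psi(\epsilon)\le1,\qquad \Psi(\epsilon)\le\max\{\sqrt2\,\tau,\ \omega(\tau,\epsilon)\}. \tag{2}$$

The *resolution* $\kappa(\epsilon)$ is the least integer $\kappa\ge2$ with the following property. If $h\in\mathcal F$ and $|h(s_0)|=\|h\|\ge\epsilon$, then $|h(s)|\ge\|h\|/2$ for all $s\in[0,1]$ within $1/\kappa$ of $s_0$. It is nonincreasing in $\epsilon$, and $\kappa(\epsilon)\le2+2/\epsilon$.

## 4 FORECAST-AVERAGE

The algorithm takes an accuracy $\epsilon\in(0,1]$. Write $\Psi=\Psi(\epsilon)$ and $\kappa=\kappa(\epsilon)$, and set
$$K=1+\frac4b,\qquad n=\lceil8m\ell\rceil\big\lceil(V\epsilon)^{-2}\big\rceil,\qquad U=500\,KV(\kappa n+T\Psi)\log_2\frac2\Psi .$$

### 4.1 ONE CONCAVE OBJECTIVE

We reserve $2U$ units of each resource and plan at the rate $b'=b-2U/T$. If $b'<b/2$, the claimed bound is trivial and we play the null arm. Otherwise we score an average outcome $z\in\mathbb R^{d+1}$ by
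$$\varphi(z)=z_0-\frac{2}{b'}\,e(z),\qquad e(z)=\max_{j\ge1}(z_j-b')^+ .$$
This function is concave and $K$-Lipschitz in the maximum norm.

### 4.2 CHEAP PROBES

A *batch* of size $n'$ from a mixture $\pi$ draws $n'$ arms independently from $\pi$. Arm $i$ has width $\beta_i=\sqrt{8\ell/(n'\pi_i)}$. An arm that is not drawn gets empirical mean zero. The *design* of a compact convex set $\mathcal X\subseteq\Delta_m$ is the maximizer of $\sum_i\log x_i$ over $\mathcal X$.

We first discard mixtures that no trend of slope $V$ can make useful. Start from $\mathcal X_0=\Delta_m$. Stage $r$ draws a batch of size $\lceil8m\ell\rceil4^r$ from the design of $\mathcal X_r$. With the empirical matrix $\widehat A$, it sets
$$\mathcal X_{r+1}=\Big\{x\in\mathcal X_r:\ \varphi(\widehat Ax)\ge\max_{x'\in\mathcal X_r}\varphi(\widehat Ax')-6K2^{-r}\Big\}. \tag{3}$$
We run the stages with $2^{-r}\ge V$. They take at most $2n$ rounds. Call the last set $\mathcal X$ and its design $\pi$.

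### 4.3 FORECASTS

Let $t_0=\kappa\max\{4n,\lceil T\Psi/\kappa\rceil\}$, and put
$$t_p=2^pt_0,\qquad \tau_p=t_p/T,\qquad \delta_p=\omega(\tau_p,\epsilon).$$
When $t_0\le T/4$, let $P$ be the first $p\ge0$ with $\delta_p\le\tau_p^2$ or $\tau_p>1/8$. Then $t_P\le T/4$.

Cut $(0,t_0]$ and each $(t_p,t_{p+1}]$, $p<P$, into $\kappa$ equal *cells*. The last $n$ even rounds of each cell form a probe batch from $\pi$.

At time $t_p$ we fit a path $\widehat f_{i,j}\in V\mathcal F$, with values in $[0,1]$, to each mean. If $\beta_i\le1$, we impose one constraint per probe batch so far. The average of $\widehat f_{i,j}$ over the draws of arm $i$ must be within $\beta_i$ of the empirical mean. If the constraints cannot be met, we take the zero path. The fitted paths give matrices $\widehat A_t$ for all $t$.

### 4.4 AVERAGING THE PLAN

The *learning rounds* $\mathcal L$ are the first $t_0$ rounds and all probe rounds. The other rounds, $u_1<\dots<u_N$, are *planning rounds*. A plan $y\in\Delta_m^N$ for them is *admissible* if its average mixture lies in $\mathcal X$. Its value is
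$$F(y)=N\varphi\Big(\frac1N\sum_{q=1}^NA_{u_q}y_q\Big),$$
and $\widehat F$ is the same expression with the forecast matrices.

The best plan under $\widehat F$ may concentrate all its error in its first steps. We therefore play its average over a longer window. This spreads the error, at the price of moving pulls in time.

> **Algorithm 1: Forecast-Average**
>
> **Input:** $T$, $b$, $\mathcal F$, $V$, $\epsilon$.
>
> 1. Run the elimination stages. Then play $\pi$ through round $t_0$. If $t_0>T/4$, play $\pi$ to the end and skip step 2.
> 2. For $p=0,\dots,P$, at time $t_p$:
>    - (a) Fit the paths. Let $\widehat y$ maximize $\widehat F$ over admissible plans that agree with the planning mixtures already played.
>    - (b) If $p=P$, follow $\widehat y$ to the end.
>    - (c) Otherwise, let $\bar y$ be the average of the next $w_p=\lceil T\min\{\sqrt{\delta_p},1/2\}\rceil$ entries of $\widehat y$. Until $t_{p+1}$, play $\bar y$ on planning rounds and $\pi$ on probe rounds.
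> 3. Throughout, switch to the null arm for good if any consumption exceeds $B-1$.

## 5 MAIN RESULTS

For $V\ge\sqrt{m/T}$, let $\epsilon_*\in(0,1]$ be the unique solution of
$$\epsilon_*^2\,\Psi(\epsilon_*)=\frac{m}{V^2T},\qquad\text{and put}\qquad \mathfrak R=VT\,\Psi(\epsilon_*)=\frac{m}{V\epsilon_*^2}. \tag{4}$$

**Theorem 1 (Minimax regret).** *There are absolute constants $c,C>0$ such that, for every trend class and every $V\in[\sqrt{m/T},1]$,*
$$\frac{c\,\mathfrak R}{\kappa(\epsilon_*)}\ \le\ \mathrm{Reg}^*(V)\ \le\ \frac{C\ell^2}{b^2}\,\kappa(\epsilon_*)\,\mathfrak R .$$
*Forecast-Average with $\epsilon=\epsilon_*$ attains the upper bound and never exceeds a budget. The lower bound uses one resource. For $V<\sqrt{m/T}$ and constant $b$, the minimax regret is $\widetilde\Theta(\sqrt{mT})$.*

Equation (4) balances two costs. Seeing the relevant paths to accuracy $V\epsilon$ takes about $m/(V\epsilon)^2$ pulls, and each costs about $V$. Acting on the resulting forecasts costs $VT\Psi(\epsilon)$.

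The minimum in $\Psi$ reflects two ways to act at time $\tau T$ with forecast error $V\delta$. Committing to the forecast loses $VT\delta$. Playing a window average for another $\tau T$ rounds loses $VT\tau\sqrt\delta$. The lower bound shows that no third way does substantially better. It uses an early arm with an advantage of order $V\sqrt\delta$, which fades in time $T\sqrt\delta$. Whether that arm is affordable depends on the late consumption of an arm that is costly to sample now.

A class has *unique continuation* if its only member that vanishes on some $[0,\tau]$, $\tau>0$, is zero. For a log-convex sequence $M$ with $M_0=M_1=1$, let $\mathcal F_M$ be the smooth functions with $|h^{(r)}|\le M_r$ for all $r\ge1$. This is a trend class.

**Theorem 2 (When linear regret is necessary).** *Fix $m,d,b$, a trend class, and $V\in(0,1]$. If the class has unique continuation, then $\mathrm{Reg}^*(V)=o(T)$. Otherwise $\mathrm{Reg}^*(V)=\Theta(T)$. In particular, regret on $\mathcal F_M$ is sublinear if and only if*
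$$\sum_{r\ge1}\frac{M_{r-1}}{M_r}=\infty .$$

For example, $M_r=r!$ allows sublinear regret, and $M_r=(r!)^{1.01}$ does not. By Example 1, $\Gamma_b$ can be linear in both cases. The size of the gap thus does not decide whether it must be paid.

**Corollary 3 (Rates).** *Let $b$, $k$ and $\Lambda\ge1$ be constant. The first two rows below hold for $V\in[\sqrt{m/T},1]$. The last two hold for fixed $m$, $d$ and $V>0$.*

| Trend class | $\mathrm{Reg}^*(V)$ |
|---|---|
| 1-Lipschitz lines | $\widetilde\Theta\big(m^{1/4}V^{1/2}T^{3/4}\big)$ |
| 1-Lipschitz polynomials of degree at most $k$, for $k\ge2$ | $\widetilde\Theta\big(VT\,(m/(V^2T))^{1/(2k+1)}\big)$ |
| $M_r=\Lambda^{r-1}$ (exponential type) | $T\exp\big(-(1+o(1))\sqrt{\tfrac12\log T\log\log T}\big)$ |
| $M_r=r!\,\Lambda^{r-1}$ (analytic) | $T\exp\big(-\Theta(\sqrt{\log T})\big)$ |

The third class contains all convex combinations of sinusoids with amplitude at most $1/\Lambda$ and unknown angular frequencies at most $\Lambda$. Without a budget, polynomial trends form a linear bandit, with regret $\widetilde O(\sqrt T)$ for fixed $m$ and $k$ (Abbasi-Yadkori et al., 2011). The larger exponents in the first two rows are caused by the budget.

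We now withhold $V$. For polynomials of degree at most $k$, let $\mathfrak R_k$ be the rate in Corollary 3 at $V=1$.

**Theorem 4 (Price of not knowing $V$).** *Fix $b$ and $k\ge1$, take the polynomial class of degree at most $k$, and let $\sqrt{mT}\le R_0\le\mathfrak R_k$. Put*
$$R_1=\mathfrak R_k+T\,(m/R_0)^{1/(2k)} .$$
*A policy with regret at most $R_0$ on $\mathcal E(0)$ has regret at least $c_kR_1$ somewhere on $\mathcal E(1)$, where $c_k>0$ depends only on $k$. Conversely, one policy has regret $\widetilde O(R_0)$ on $\mathcal E(0)$ and $\widetilde O(R_1)$ on $\mathcal E(1)$.*

For lines, one policy is nearly optimal at both ends. For $k\ge2$, a policy with regret $\widetilde O(\mathfrak R_k)$ on $\mathcal E(1)$ pays $\mathfrak R_k$, up to logarithms, on some instance where nothing moves.

## 6 CONCLUSIONS

On convex classes of trends, the loss caused by a hard budget is set by how well the past determines the future. It is linear exactly when unique continuation fails. For polynomial and analytic trends, equation (4) gives it up to logarithms.

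The results have limits. The class is known, and the dependence on $b$ is not optimized. For classes with large $\kappa$, Theorem 1 leaves a gap, although Theorem 2 still applies. Theorem 4 compares only $V=0$ with $V=1$. Adapting to all intermediate slopes, or to the class itself, remains open.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

S. Agrawal and N. R. Devanur. Bandits with concave rewards and convex knapsacks. *EC*, 2014.

Anonymous. Non-stationary bandits with knapsacks without variation knowledge. Submission to ICLR 2027, 2026.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. *FOCS*, 2013.

S. Balseiro, R. Kumar, V. Mirrokni, B. Sivan, and D. Wang. Robust budget pacing with a single sample. arXiv:2302.02006, 2023.

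P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.

M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue. Optimally pacing budget spending and learning. arXiv:2610.11074, 2026.

L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Found. Comput. Math.*, 2019.

D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

Y. Feng, J. Jiang, and Y. Wang. Non-stationary online resource allocation: Learning from a single sample. arXiv:2602.18114, 2026.

H. Hadiji. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*, 2019.

L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1990.

N. Immorlica, K. A. Sankararaman, R. Schapire, and A. Slivkins. Adversarial bandits with knapsacks. *FOCS*, 2019.

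S. Jia, Q. Xie, N. Kallus, and P. I. Frazier. Smooth non-stationary bandits. *ICML*, 2023.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

S. Liu, J. Jiang, and X. Li. Non-stationary bandits with knapsacks. *NeurIPS*, 2022.

L. Lyu and W. C. Cheung. Bandits with knapsacks: Advice on time-varying demands. *ICML*, 2023. Extended version: arXiv:2302.04182.

T. V. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

O. Shen. Online regenerative learning. arXiv:2209.08657, 2022.

F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti, and C. Kroer. No-regret learning under adversarial resource constraints: A spending plan is all you need! 2025.

C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.

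## A CONFIDENCE, ELIMINATION, AND FORECASTS

We analyze the run that ignores the budget and step 3, and return to both at the end of Appendix B. Let $x_t$ be the mixture played in round $t$. Let $G$ be the event that the following two statements hold.

1. In every batch, each arm with $\beta_i\le1$ is drawn. Its empirical means are within $\beta_i$ of the averages of its true means over its draws.
2. For every $t$, each realized total through round $t$ is within $\sqrt{T\ell}$ of the matching coordinate of $\sum_{u\le t}A_ux_u$.

If $\beta_i\le1$, a Chernoff bound gives at least $n'\pi_i/2$ draws, except with probability $e^{-\ell}$. The draws of a batch do not depend on its outcomes. Given the draws, Hoeffding's inequality fails with probability at most $2e^{-\ell}$ per coordinate. There are at most $T$ batches. The second statement is the Azuma–Hoeffding inequality. A union bound gives $\Pr(G)\ge1-2/T$.

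Every $\mathcal X_r$ is compact and convex and contains a strictly positive vector. Indeed, the maximizer in (3) can be mixed with a little of the previous design. First-order optimality of the design $\pi$ of such a set gives $\sum_ix_i/\pi_i\le m$ for every $x$ in the set. By Cauchy–Schwarz, a batch of size $n'$ then satisfies
$$\sum_ix_i\beta_i\le\sqrt{8m\ell/n'}\qquad\text{for every $x$ in the set.} \tag{5}$$

Let $A_0$ hold the values $f_{i,j}(0)$. Put $g(x)=\varphi(A_0x)$, $g^*=\max_{\Delta_m}g$, and $\mathrm{gap}(x)=g^*-g(x)$. Let $v\le1$ bound the oscillation $\max f_{i,j}-\min f_{i,j}$ of every path. On $\mathcal E(V)$ we may take $v=V$.

**Lemma 5 (Elimination).** *On $G$, every $x\in\mathcal X_r$ has $\mathrm{gap}(x)\le20K\max\{2^{-r},v\}$. If $2^{-r}\ge v$, then $\mathcal X_{r+1}$ contains every mixture with gap at most $2Kv$.*

*Proof.* Suppose $2^{-r}\ge v$, and write $\widehat g(x)=\varphi(\widehat Ax)$. Each entry in column $i$ of $\widehat A-A_0$ is at most $\beta_i+v$ in absolute value. This is trivial when $\beta_i>1$. By (5), $|\widehat g-g|\le2K2^{-r}$ on $\mathcal X_r$.

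By induction, a mixture $x$ with gap at most $2Kv$ lies in $\mathcal X_r$. It satisfies
$$\widehat g(x)\ge g^*-4K2^{-r}\ge\max_{\mathcal X_r}\widehat g-6K2^{-r},$$
so it survives. In particular a maximizer of $g$ lies in $\mathcal X_r$. Comparing with it shows that every survivor has gap at most $10K2^{-r}$. The first claim follows because the sets decrease and every gap is at most $K$. ∎

**Lemma 6 (Forecast error).** *On $G$, the forecast at time $t_p$ satisfies $|F(y)-\widehat F(y)|\le6KVT\delta_p$ for every admissible $y$.*

*Proof.* Fix $i,j$ and put $h=(\widehat f_{i,j}-f_{i,j})/(2V)\in\mathcal F$. We claim that every cell so far, with time divided by $T$, contains a point where $|h|\le\beta_i/V$. If $\beta_i>1$, this holds everywhere. Otherwise the true path meets the fitting constraints, so the fitted path meets them too. The average of $h$ over the draws is then at most $\beta_i/V$ in absolute value, and continuity gives the point.

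Suppose $\|h\|_{\tau_p}\ge\epsilon$. Apply the definition of $\kappa$ to $s\mapsto h(\tau_ps)$. Cells have scaled length at most $\tau_p/\kappa$. So $|h|\ge\|h\|_{\tau_p}/2$ on a cell whose closure contains the maximizer. Hence, in all cases, $\|h\|_{\tau_p}\le\epsilon+2\beta_i/V$. By (1),
$$\|\widehat f_{i,j}-f_{i,j}\|\le2V\delta_p\Big(1+\frac{2\beta_i}{V\epsilon}\Big).$$
Weight these bounds by the average mixture of $y$, which lies in $\mathcal X$. By (5), the weighted sum of the $\beta_i$ is at most $V\epsilon$. The average outcomes therefore differ by at most $6V\delta_p$. ∎

## B THE UPPER BOUND

**Lemma 7 (Removing rounds).** *Let $\mathcal L\subsetneq[T]$ and let $y$ be a plan on $[T]$. Some plan on the remaining rounds has the same average mixture, and its average outcome is within $v|\mathcal L|/T$ of that of $y$.*

*Proof.* Let $N=T-|\mathcal L|$. For $u\notin\mathcal L$, put
$$y'_u=\frac NTy_u+\frac1T\sum_{t\in\mathcal L}y_t\in\Delta_m .$$
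The average mixture is unchanged. In the average outcome, each $A_ty_t$ with $t\in\mathcal L$ is replaced by $\bar Ay_t$, where $\bar A$ averages the remaining matrices. This changes each such term by at most $v$. ∎

The next lemma is the reason for step 2(c).

**Lemma 8 (Averaging).** *Fix the first $q_0$ planning mixtures. Let $Q$ be the largest value of an admissible completion, and let $\widehat y$ be an admissible completion with $F(\widehat y)\ge Q-D$. Let $1\le w'\le w\le N-q_0$, and let $\bar y$ be the average of $\widehat y_{q_0+1},\dots,\widehat y_{q_0+w}$. Then some admissible completion plays $\bar y$ on the next $w'$ planning rounds and has value at least*
$$Q-\frac{w'}{w}D-\frac{4KVw'w}{T}.$$

*Proof.* Let $y^*$ attain $Q$, and put $\alpha=w'/w$. The completion $y=(1-\alpha)y^*+\alpha\widehat y$ is admissible. By concavity, $F(y)\ge Q-\alpha D$.

We rearrange $y$ inside the window of $w$ rounds. The part $\alpha\widehat y$ sums to $w'\bar y$. Put it on the first $w'$ positions. Then compress the part $(1-\alpha)y^*$ into the other positions, keeping its order. Formally, set $y^*(\xi)=y^*_{q_0+\lceil\xi\rceil}$ on $(0,w]$ and $\psi(\xi)=w'+(1-\alpha)\xi$. Define
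$$y'_{q_0+q}=\bar y\quad(1\le q\le w'),\qquad y'_{q_0+q}=\int_{q-1}^qy^*\big(\psi^{-1}(\zeta)\big)\,d\zeta\quad(w'<q\le w).$$
Outside the window let $y'=y$. Each $y'_q$ is a mixture, and $\sum_qy'_q=\sum_qy_q$. So $y'$ is admissible.

The first part has mass $w'$ and moves by at most $w$ positions. The second has mass $w-w'$ and moves by at most $w'$ positions, because $0\le\psi(\xi)-\xi\le w'$. Consecutive planning rounds are at most two rounds apart, so one position changes a mean by at most $2V/T$. The total outcome changes by at most $4Vw'w/T$, and $F$ changes by at most $K$ times that. ∎

**Proposition 9 (Concave objective).** *Let $\varphi$ be any concave $K$-Lipschitz function, and let $\Phi^*=\max_y\varphi(T^{-1}\sum_tA_ty_t)$. On $G$, the average outcome $z=T^{-1}\sum_tA_tx_t$ satisfies $T\varphi(z)\ge T\Phi^*-U$.*

*Proof.* Replacing every $A_t$ by $A_0$ shows $|\Phi^*-g^*|\le KV$. It also shows that the average mixture of an optimal plan has gap at most $2KV$. By Lemma 5, that mixture lies in $\mathcal X$.

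*Learning rounds.* Every round has $\Phi^*-\varphi(A_tx_t)\le\mathrm{gap}(x_t)+2KV$. The gaps in the elimination stages sum to at most
$$\sum_{r:\,2^{-r}\ge V}\lceil8m\ell\rceil4^r\cdot20K2^{-r}\le40KVn .$$
The other learning rounds play $\pi$, whose gap is at most $20KV$. Thus
$$\sum_{t\in\mathcal L}\big(\Phi^*-\varphi(A_tx_t)\big)\le40KVn+22KV|\mathcal L|. \tag{6}$$
Note that $T\Psi\le t_0\le5\kappa n+T\Psi$. If $t_0>T/4$, apply (6) to all $T<4t_0$ rounds, and concavity finishes the proof. Otherwise,
$$P\le\log_2(1/\Psi),\qquad|\mathcal L|\le(5+P)\kappa n+T\Psi .$$

*Planning rounds.* Let $Q_p$ be the largest value of an admissible completion at time $t_p$. Lemma 7 gives $Q_0\ge N\Phi^*-KV|\mathcal L|$. Lemma 6 gives $F(\widehat y)\ge Q_p-12KVT\delta_p$.

Let $p<P$. Then $\tau_p<\sqrt{\delta_p}\le\sqrt2$ and $\tau_p\le1/8$. The phase has $w'\le t_p$ planning rounds, and at least $3T/4$ planning rounds remain. Also
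$$t_p\le w_p\le 3T/4,\qquad T\sqrt{\delta_p}/3\le w_p\le2T\sqrt{\delta_p}.$$
So Lemma 8 applies and gives
$$Q_p-Q_{p+1}\le(36+8)\,KVT\tau_p\sqrt{\delta_p}\le44KVT\Psi .$$
The last step uses $\tau_p\sqrt{\delta_p}<\delta_p$.

At $p=P$, either $\delta_P\le\tau_P\sqrt{\delta_P}$, or $\tau_P>1/8$ and $\delta_P\le12\tau_P\sqrt{\delta_P}$. In both cases $\delta_P\le12\Psi$. Following $\widehat y$ therefore loses at most $144KVT\Psi$.

*Summation.* By concavity, $T\varphi(z)$ is at least $\sum_{t\in\mathcal L}\varphi(A_tx_t)$ plus the value $F$ of the planning mixtures played. Hence
$$T\Phi^*-T\varphi(z)\le40KVn+23KV|\mathcal L|+(44P+144)KVT\Psi\le U .\qquad∎$$

**The hard budget.** Take the $\varphi$ of Section 4.1. Scaling a plan with average outcome $z$ by $b'/(b'+e(z))$ makes it feasible at rate $b'$. So $z_0\le\mathrm{LP}(b'T)/T+e(z)/b'$, and
$$\varphi(z)\le\frac{\mathrm{LP}(b'T)}T-\frac{e(z)}{b'},\qquad \Phi^*=\frac{\mathrm{LP}(b'T)}T . \tag{7}$$
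On $G$, Proposition 9 now gives $Te(z)\le U$ and $Tz_0\ge\mathrm{LP}(b'T)-U$.

Since $\Psi\ge\epsilon$ and $Vn\ge8m\ell/(V\epsilon^2)$, the AM–GM inequality gives $U\ge\sqrt{T\ell}+1$. Realized consumption is therefore at most $b'T+U+\sqrt{T\ell}\le B-1$. So step 3 never acts on $G$, and the actual run equals the analyzed run there. Step 3 keeps every other sample path feasible.

Finally, $\mathrm{LP}(B)\le\mathrm{LP}(b'T)+4U/b$, and the complement of $G$ costs at most $2$. For every $\epsilon\in(0,1]$ we obtain
$$\mathrm{LP}(B)-\mathbb E[\text{reward}]\le\frac C{b^2}\log\frac2{\Psi(\epsilon)}\left(\frac{\kappa(\epsilon)\,m\ell}{V\epsilon^2}+VT\Psi(\epsilon)\right). \tag{8}$$
This also holds when $b'<b/2$, since then $T\le4U/b$. The bound on $\mathrm{OPT}$ in Section 3 turns (8) into a regret bound.

## C THE LOWER BOUND

**Proposition 10.** *Let $V,\tau,\epsilon\in(0,1]$ and $\delta=\omega(\tau,\epsilon)$. For an absolute constant $c>0$,*
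$$\mathrm{Reg}^*(V)\ge c\,\min\left\{\frac m{V\epsilon^2},\ \frac{VT}{\kappa(\delta)}\min\{\tau\sqrt\delta,\delta\}\right\}.$$

*Proof.* It suffices to treat $d=1$ and $b=1/2$. Other resources can go unused, and multiplying all consumptions by $2b$ gives the same game for smaller $b$.

*The worlds.* Let $h$ attain $\omega(\tau,\epsilon)$. By (1), $h(1)=\|h\|=\delta\le2$. With $\kappa=\kappa(\delta)$, we have $h\ge\delta/2$ on $[1-1/\kappa,1]$. Put
$$\nu=V/8,\qquad a=\sqrt{\delta/(4\kappa)}\le1/2,\qquad s=t/T .$$
World $0$ has the null arm and the following arms.

| Arm | Reward | Mean consumption |
|---|---|---|
| base | $1/2$ | $1/2$ |
| early | $1/2+\nu(a-s)$ | $1/2+2\nu a$ |
| late, $i=1,\dots,m-3$ | $1/2+\nu(s-1/2)$ | $1/2$ |

In world $i$, late arm $i$ instead has mean consumption $1/2-\nu h(s)\in[1/4,3/4]$. Late arms have Bernoulli consumption, and all other outcomes are deterministic. All these worlds lie in $\mathcal E(V)$.

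Fix a policy. Let $\rho$ be $1$ plus the largest value of $\mathrm{LP}(B)-\mathbb E[\text{reward}]$ over these worlds. Let $n_0=\lfloor T\min\{\tau,a/2\}\rfloor$. Let $N_e$ and $N_i$ count the pulls of the early arm and of late arm $i$ in the first $n_0$ rounds. Rounds after stopping count as null pulls.

*World $0$.* Reward minus mean consumption is $0$ for the null and base arms, $-\nu(a+s)$ for the early arm, and $\nu(s-1/2)$ for a late arm. Play the base arm for $s\le1/2$ and a late arm afterward. This maximizes the difference in every round and spends exactly $B$. Hence
$$\mathrm{LP}(B)=B+\sum_t\nu(t/T-1/2)^+ .$$
The policy's expected consumption is at most $B+1$. Its first $n_0$ rounds have $s\le1/4$. Therefore
$$\nu a\,\mathbb E_0N_e+\frac\nu4\sum_i\mathbb E_0N_i\le\rho . \tag{9}$$

*World $i$.* Play the early arm for $s\le a$ and the base arm for $a<s\le1/2$. Play late arm $i$ for $s>1-1/\kappa$, and another late arm in the remaining rounds. This takes a largest reward in every round. The early arm uses at most $2\nu a^2T$ extra budget. Late arm $i$ saves at least $\nu\delta T/(2\kappa)=2\nu a^2T$. So the plan is feasible, and $\mathrm{LP}(B)$ is the sum of the largest rewards. In the first $n_0$ rounds, every other arm earns at least $\nu a/2$ less than the early arm. Therefore
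$$\frac{\nu a}2\,(n_0-\mathbb E_iN_e)\le\rho . \tag{10}$$

*Indistinguishability.* By (9), some $i$ has $\mathbb E_0N_i\le4\rho/(\nu(m-3))$. In the first $n_0$ rounds $|h|\le\epsilon$, so each pull of arm $i$ contributes at most $4\nu^2\epsilon^2$ to the KL divergence from world $0$ to world $i$.

Suppose $\rho\le(m-3)/(32\nu\epsilon^2)$. Then the divergence of the first $n_0$ rounds is at most $1/2$. Pinsker's inequality gives $\mathbb E_iN_e\le\mathbb E_0N_e+n_0/2$. With (9) and (10), this yields $\rho\ge\nu an_0/6$. Since $a\min\{\tau,a/2\}\ge\min\{\tau\sqrt\delta,\delta\}/(8\kappa)$, in either case
$$\rho\ge c'X-1,$$
where $X$ is the minimum in the proposition and $c'>0$ is absolute.

*From $\mathrm{LP}$ to $\mathrm{OPT}$.* Each optimal plan above is a fixed sequence of arms with deterministic rewards and mean consumptions at least $1/4$. Its expected consumption through round $t$ is at most $B-(T-t)/4$. By Hoeffding's inequality, it has stopped by round $t$ with probability at most $e^{-(T-t)^2/(8T)}$. Summing over $t$ gives
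$$\mathrm{OPT}\ge\mathrm{LP}(B)-4\sqrt T . \tag{11}$$
So $\mathrm{Reg}^*(V)\ge c'X-6\sqrt T$. Stationary Bernoulli arms with no consumption also give $\mathrm{Reg}^*(V)\ge c''\sqrt{mT}$ (Auer et al., 2002, proof of Theorem 5.1). A convex combination of the two bounds removes the negative term. ∎

## D RATE ASSEMBLY

**Proof of Theorem 1.** By (2) and (4), $\Psi(\epsilon_*)\ge\epsilon_*\ge T^{-1/2}$. So (8) gives the upper bound. For the lower bound, choose $\tau$ that attains at least half of the supremum in $\Psi(\epsilon_*)$. Apply Proposition 10, and use $\kappa(\delta)\le\kappa(\epsilon_*)$.

At $V=\sqrt{m/T}$ we have $\epsilon_*=1$, $\kappa(1)\le4$ and $\mathfrak R=\sqrt{mT}$. The classes $\mathcal E(V)$ are nested, so this and the stationary lower bound settle smaller $V$. ∎

**Proof of Theorem 2.** Assume unique continuation and fix $\tau>0$. As $\epsilon\to0$, the maximizers of $\omega(\tau,\epsilon)$ have a uniformly convergent subsequence. Its limit lies in $\mathcal F$ and vanishes on $[0,\tau]$, so it is zero. Thus $\omega(\tau,\epsilon)\to0$, and (2) gives $\Psi(\epsilon)\to0$. For fixed $\epsilon$, (8) gives
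$$\limsup_{T\to\infty}\mathrm{Reg}^*(V)/T\le Cb^{-2}\,\Psi(\epsilon)\log(2/\Psi(\epsilon)).$$
Now let $\epsilon\to0$.

Otherwise, some nonzero $h\in\mathcal F$ vanishes on $[0,\tau]$. By (1), $\omega(\tau,\epsilon)\ge\|h\|$ for every $\epsilon$. Proposition 10 with $\epsilon=T^{-1/2}$ gives linear regret.

For $\mathcal F_M$ we use the Denjoy–Carleman theorem (Hörmander, 1990, Section 1.3). It concerns smooth functions with $|\chi^{(r)}|\le C_1C_2^rM_r$ for all $r\ge0$, for some $C_1,C_2\ge1$. If the series diverges, such a function on an interval that vanishes to infinite order at a point is zero. This gives unique continuation. If the series converges, there is a nonzero such $\chi$ on $\mathbb R$ with compact support. Let $u$ be the left end of its support. Then $h(s)=\chi(u+(s-1/2)/C_2)/C_1$ lies in $\mathcal F_M$, vanishes on $[0,1/2]$, and is nonzero. ∎

**Proof of Corollary 3.** We use Markov's inequality: a polynomial $h$ of degree $k$ on an interval $I$ has $\max_I|h'|\le2k^2\max_I|h|/|I|$ (Borwein & Erdélyi, 1995).

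We also interpolate at $r+1$ equally spaced points of $[0,\tau]$. On $[0,1]$, the absolute values of the Lagrange basis polynomials sum to at most $(2r/\tau)^r/r!\le(2e/\tau)^r$. So, for smooth $h$,
$$|h(s)|\le(2e/\tau)^r\|h\|_\tau+\frac{\|h^{(r+1)}\|}{(r+1)!}\max\{s,\tau\}^{r+1}. \tag{12}$$

*Polynomials.* Markov's inequality gives $\kappa\le4k^2$. By (1), (12), and the path $\min\{1,\epsilon\tau^{-k}\}s^k/k$,
$$\omega(\tau,\epsilon)\asymp\min\{1,\epsilon\tau^{-k}\},$$
with constants depending on $k$. For $\tau\le\epsilon^{1/k}$, the minimum in $\Psi$ is of order $\tau$. For larger $\tau$ it is of order $\min\{\sqrt\epsilon\,\tau^{1-k/2},\epsilon\tau^{-k}\}$. If $k\ge2$, this is nonincreasing in $\tau$, so $\Psi\asymp\epsilon^{1/k}$. If $k=1$, it peaks at $\tau=\epsilon^{1/3}$, so $\Psi\asymp\epsilon^{2/3}$. Solving (4) gives the first two rows.

*Resolution of the other classes.* The third class is contained in the fourth. Let $h$ be in the fourth, with $|h(s_0)|=\|h\|\ge\epsilon$. Put $\sigma=1/(2\Lambda)$ and $D=\lceil\log_2(8/\epsilon)\rceil$. On $[s_0-\sigma,s_0+\sigma]\cap[0,1]$, the Taylor polynomial of degree $D$ at $s_0$ is within $2^{-D}\le\|h\|/8$ of $h$. By Markov's inequality, it changes by at most $3\|h\|/8$ within distance $\sigma/(6D^2)$ of $s_0$. Hence $\kappa(\epsilon)=O(\log^2(2/\epsilon))$.

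Below, $E=\log(1/\epsilon)\to\infty$.

*Exponential type.* Put $H=\sqrt{E\log E}$. The path $s^r/r!$ with $\tau=\epsilon^{1/r}$ gives
$$\log(1/\Psi)\le\max\{E/r+\tfrac12r\log r,\ r\log r\}.$$
For $r=\lceil2\sqrt{E/\log E}\rceil$, this is $(1+o(1))H$.

Conversely, write $\tau=e^{-u}$. If $u\ge H$, then $\tau\sqrt\omega\le\sqrt2e^{-H}$. Otherwise take $r=\lfloor(E-2H)/(u+2)\rfloor$. Uniformly in $u$, we have $r\sim E/(u+2)$ and $\log r\ge(1/2-o(1))\log E$. By (12), $\omega\le e^{-2H}+\Lambda^r/(r+1)!$. So
$$\tau\sqrt\omega\le e^{-H}+\exp\Big(-u-(1-o(1))\frac{H^2}{4(u+2)}\Big)\le e^{-(1-o(1))H},$$
by the AM–GM inequality. Thus $\log(1/\Psi)\sim H$.

*Analytic.* The path $(s/2)^r$ lies in the class. With $r=\lceil\sqrt E\rceil$ and $\tau=\epsilon^{1/r}$, it gives $\Psi\ge e^{-O(\sqrt E)}$.

Conversely, take $\tau=e^{-\sqrt E/2}$ and $r=\lfloor\sqrt E\rfloor$. If $\|h\|_\tau\le\epsilon$, then (12) gives
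$$\|h\|_\sigma\le(2e/\tau)^r\epsilon+2^{-r}\le e^{-c\sqrt E}.$$
By its Taylor series, $h$ extends holomorphically to the complex $\sigma$-neighborhood of $[0,1]$, where $|h|\le3$. The two-constants theorem (Ransford, 1995) gives $|h(1)|\le3^{1-\theta}\|h\|_\sigma^\theta$. Here $\theta>0$ is the harmonic measure of $[0,\sigma]$, seen from $1$, in the slit neighborhood, and it depends only on $\Lambda$. By (2), $\log(1/\Psi)=\Theta(\sqrt E)$.

In both classes, (4) gives $\log(1/\epsilon_*)\sim\frac12\log T$. The polylogarithmic factors in Theorem 1 are absorbed in the exponents. ∎

## E UNKNOWN VARIATION

Here $C_k$ and $c_k$ denote positive constants that depend only on $k$.

**Proof of the lower bound in Theorem 4.** As in Appendix C, take $d=1$ and $b=1/2$. Let $a=1/(8k(k+1))$. World $0$ is stationary. It has the null arm, the deterministic base arm $(1/2,1/2)$, and $m-2$ *candidates*. Each candidate has reward $1/2+a$ and Bernoulli consumption with mean $1/2+2a$. In world $i$, candidate $i$ instead has mean consumption $1/2+2a-s^k/(4k)\ge1/4$.

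In world $0$, the base arm earns $T/2$. A candidate's reward is $a$ below its mean consumption, and the other arms break even. So the expected number of candidate pulls is at most $(R_0+1)/a\le2R_0/a$.

In world $i$, always playing candidate $i$ is feasible in expectation, because $\sum_t(t/T)^k\ge T/(k+1)$. So $\mathrm{LP}(B)=T(1/2+a)$, and (11) holds by the same argument. Every pull of a non-candidate loses at least $a$.

Put $\tau=(a(m-2)/(2R_0))^{1/(2k)}\le1$ and $n_0=\lfloor\tau T\rfloor$. Some candidate $i$ has at most $2R_0/(a(m-2))$ expected pulls in world $0$. In the first $n_0$ rounds, each of them contributes at most $\tau^{2k}/3$ to the KL divergence. That divergence is therefore below $1/2$. By Pinsker's inequality, world $i$ has at most $2R_0/a+n_0/2$ expected candidate pulls in those rounds. Its regret is at least
$$\frac{an_0}2-2R_0-4\sqrt T\ \ge\ c_kT(m/R_0)^{1/(2k)}-7R_0 .$$
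By Theorem 1, the worst-case regret on $\mathcal E(1)$ is also at least $c_k\mathfrak R_k\ge c_kR_0$. A convex combination of the two bounds proves the claim. ∎

**Proof of the upper bound in Theorem 4.** The policy watches for change before it forecasts. Use $\varphi$ with $b'=b$, and put
$$\kappa=4k^2,\qquad n=\lceil R_0\rceil,\qquad t_0=4\kappa n,\qquad\beta=\sqrt{8m\ell/n}.$$
Form cells and probe batches as in Section 4.3, up to the last $t_p\le T/2$, but draw the probes uniformly. On all other rounds, run the stages (3) with no final stage. Step 3 stays in force.

At each $t_p\le T/2$, raise an alarm if two probe batches give empirical means, for the same arm and coordinate, that differ by more than $2\beta$. After an alarm at time $t^\circ$, run Forecast-Average afresh with $V=1$. Its budget is the smaller of $b(T-t^\circ)$ and the least remaining stock. If there is no alarm, put $t^\circ=T$.

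We work on the event $G$ for the watching period. Let $v$ be the largest oscillation of a true path. If $v=0$, there is no alarm.

*Late alarms imply small change.* Suppose $t_p$ passes without an alarm and $\beta\le1$. Fix a path $f$, and let $f^{(0)}$ be its first empirical probe mean. Every cell contains a point where $|f-f^{(0)}|\le3\beta$. Markov's inequality then gives $\|f-f^{(0)}\|_{\tau_p}\le6\beta$, as in Lemma 6. By (12),
$$v\le\min\{1,C_k\beta\tau_p^{-k}\}.$$
This is also true if $\beta>1$. Either $t^\circ\le2t_0$, or $t^\circ\le4t_p$ for such a $p$. Hence
$$vt^\circ\le\min\{vT,\ 2t_0+C_kT\beta^{1/k}\}.$$

*The cost of watching.* By Lemma 5, the gaps of the elimination rounds sum to $O(K\sqrt{mT\ell}+Kvt^\circ)$. There are $O(\kappa n\ell)$ probe rounds, each with gap at most $K$. So the sum of all gaps through $t^\circ$, as well as $vt^\circ$ and $\sqrt{T\ell}$, is at most
$$W=C_kK\big(R_0\ell+\min\{vT,\ T\beta^{1/k}\}\big).$$
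For $t\le t^\circ$, the average of the first $t$ mixtures has gap at most $W/t$, by concavity. Apply (7) to the constant environment $A_0$, and add the drift and the noise. Through round $t$, the reward is at least $tg^*-3W$ and every consumption is at most $bt+3W$. Also $\mathrm{LP}(B)/T=\Phi^*\le g^*+Kv$.

If $3W+1>B/4$, regret is trivially $O(W/b)$, so assume otherwise.

*No alarm.* Step 3 can act only in the last $(3W+1)/b$ rounds. Since $vT\le W$, the regret is $O(W/b)$.

*An alarm.* Here $t^\circ\le T/2$, so step 3 has not acted. The watching period earns at least $t^\circ\Phi^*-(K+3)W$. By Lemma 7 and (7), the program on the remaining rounds, with budget $b(T-t^\circ)$, has value at least $(T-t^\circ)\Phi^*-KW$. The actual budget is smaller by at most $3W$. This costs $O(W/b)$ and leaves a rate of at least $b/2$. After rescaling time, the remaining paths are again 1-Lipschitz polynomials of degree at most $k$. By (8), the new run loses $\widetilde O(\mathfrak R_k)$ against its program.

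The complement of $G$ costs at most $2$. On $\mathcal E(0)$ we have $W=\widetilde O(R_0)$ and no alarm on $G$. On $\mathcal E(1)$ the regret is
$$\widetilde O\big(R_0+T(m/R_0)^{1/(2k)}+\mathfrak R_k\big)=\widetilde O(R_1).\qquad∎$$
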